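# Fixed-Point Iteration Has Optimal Worst-Case Communication for Fast-Lipschitz Optimization in Large Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fast-Lipschitz optimization was introduced to save communication: its problems are solved by iterating the constraints, without Lagrange multipliers. Here it is determined how much communication they require in large networks. Each of $n$ nodes knows one constraint, the constraints form a monotone max-norm contraction of the unit cube with modulus $\alpha\ge 3/4$, and the accuracy is $\varepsilon\le2^{-10}$. If $n$ exceeds $(1-\alpha)^{-2}$ by a factor polylogarithmic in $1/(1-\alpha)$ and $\ln(1/\varepsilon)$, the worst-case number of transmitted bits is shown to be

$$\Theta\!\left(\frac{n\,\ln(1/\varepsilon)}{1-\alpha}\right).$$

A one-bit version of the fixed-point iteration attains this number. The lower bound applies to every randomized protocol, with unlimited local computation and global broadcast, even if only one decision variable or only the optimal value is wanted. In this regime, therefore, no acceleration, decomposition or compression scheme can save more than a constant factor on the whole class. The hard constraints are smooth but need not be convex. The proof stores a long sequence of unambiguous certificates, at decreasing amplitudes, in the fixed point of one contraction. Consequences are given for radio power control and discounted games.

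**Categories and Subject Descriptors:** G.1.6 [Mathematics of Computing]: Optimization—*Constrained optimization*

**General Terms:** Algorithms, Theory.

**Keywords:** Fast-Lipschitz Optimization; Communication Complexity; Contraction Mappings; Interference Function Theory.

## 1. INTRODUCTION

A sensor node spends much more energy on sending a bit than on processing it. A distributed solver for such nodes should therefore be judged first by how much it transmits. This concern led Fischione and Jönsson to Fast-Lipschitz (F-Lipschitz) optimization [1], which was extended in [2] and is closely related to interference function theory [3]. The optimum of an F-Lipschitz problem is the fixed point of its constraints. The nodes reach it by exchanging decision variables for about $\ln(1/\varepsilon)/(1-\alpha)$ rounds, whatever the size of the network.

The comparison in [1] is with Lagrangian methods. It leaves open whether some other protocol could transmit far less, especially when $\alpha$ is close to one. There are reasons to expect so. A node knows its whole constraint and could send slopes, predictions or sketches of it. Moreover, Chen, Li and Yannakakis [4, 5] find the fixed point of a max-norm contraction with a number of evaluations that is linear in $n$ and only logarithmic in $1/(1-\alpha)$.

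Existing lower bounds do not decide the matter. Bounds on oracle calls [6, 7] restrict what can be learned from a constraint, and bounds on communication rounds [8] do not count bits. For convex problems, the bit bounds of Tsitsiklis and Luo [9] and of Alistarh and Korhonen [10] rest on the number of bits needed to describe a solution. That argument gives $n\ln(1/\varepsilon)$ here, and the dependence on conditioning is left open in [10]. The exponential bounds for Brouwer fixed points [11, 12] concern maps that are not contractions. We know of no earlier bit lower bound for max-norm contractions that grows with $1/(1-\alpha)$.

In this paper we prove that, in large networks and in the worst case, the entire cost of the iteration is necessary. Every protocol must send $\Omega(n\ln(1/\varepsilon)/(1-\alpha))$ bits once $n$ is somewhat larger than $(1-\alpha)^{-2}$, and one bit per node per round achieves this. Some condition on $n$ is unavoidable, by [4, 5]. For $\alpha$ very close to one, our result gives a lower bound of order $n^{3/2}/\ln^2 n$ at constant accuracy.

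The obstacle is that the solution has only $O(n\ln(1/\varepsilon))$ bits, and its residual is cheap to check. We must make the same $n$ variables serve for many independent problems, each of which costs $\Omega(n)$ bits. Our main tool, Theorem 3.6, does this for any problem with small, mutually contradictory certificates. Each certificate occupies few variables. The next one is written on other variables at a slightly smaller amplitude, and this decrease is what makes the map contractive.

The other ingredients are borrowed. The problem that we embed is a variant of the pointer functions of Göös, Pitassi and Watson [13] and Ambainis et al. [14], and is related to cheat sheets [15]. Its pointers are hidden by coset coding [16]. We also use McShane's extension formula [17] and the lifting theorem of Chattopadhyay et al. [18]. That a cyclic system with a unique fixed point can use fewer queries than a decision tree was observed, in a discrete setting without contraction, in [19].

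Section 2 describes two problems that motivate the question. Section 3 gives the model and the results, and Section 4 applies them to the two problems. Section 5 lists what remains open. The longer proofs are in the Appendix.

### 1.1 Notation

We write $[n]=\{1,\dots,n\}$, $\mathscr D=[0,1]^n$ and $(t)_+=\max\{t,0\}$. The norm $\|\cdot\|$ is the max norm, $\preceq$ is the componentwise order, and $[\cdot]^{\mathscr D}$ truncates a coordinate to $[0,1]$. The symbol $\langle\xi,\zeta\rangle$ denotes the inner product of two bit strings modulo 2. Throughout,

$$T=\frac1{1-\alpha}.$$

The letters $c,C,c_1,C_1,\dots$ and the constants in $O,\Omega,\Theta$ are positive and absolute.

## 2. MOTIVATING EXAMPLES

Both problems below are usually solved by fixed-point iteration, which is slow when the network is strongly coupled.

### 2.1 Radio Power Allocation

Transmitter $i$ must use a power $p_i\ge I_i(p)$, where $I_i$ measures the interference it has to overcome. The problem is

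$$\min_p\ p\qquad\text{s.t.}\quad p\succeq I(p).\tag{2.1}$$

Following [3], let $I$ be monotone and scalable on positive vectors. We quantify scalability by

$$I(\lambda p)\preceq\lambda^\alpha I(p)\qquad\text{for all }\lambda\ge1,\tag{2.2}$$

and normalize the values of $I_i$ to lie in $[1/e,1]$. The exponent $\alpha$ approaches one when interference dominates noise. If each transmitter knows its own function $I_i$, how much signaling is needed to find the powers?

### 2.2 Distributed Planning against an Adversary

Each node manages one state of a turn-based discounted game and knows only the moves and payoffs at that state. The values solve Shapley's equation [20]

$$x_i=\max_a\min_{a'}\big\{r_i(a,a')+\alpha\,x_{j(i,a,a')}\big\},\tag{2.3}$$

where a move may also end the game, in which case the second term is absent. Value iteration makes every node report about $T\ln(1/\varepsilon)$ times. Can a better protocol avoid the factor $T$?

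## 3. COMMUNICATION COMPLEXITY OF F-LIPSCHITZ OPTIMIZATION

We first fix the problem class and the communication model, and then state the main result.

**Definition 3.1 (Problem class).** *Let $\mathscr F(n,\alpha)$ be the set of continuously differentiable maps $f:\mathscr D\to\mathscr D$ with*

$$\nabla_jf_i(x)\ge0\quad\forall i,j,\qquad\sum_{j=1}^n\nabla_jf_i(x)\le\alpha\quad\forall i.$$

*The associated problem is*

$$\max_x\ \frac1n\sum_{i=1}^nx_i\qquad\text{s.t.}\quad x\preceq f(x),\quad x\in\mathscr D.\tag{3.1}$$

Problem (3.1) satisfies the qualifying properties 1.a, 1.b and 2.a of [1]. The map $f$ is a contraction, so it has a unique fixed point $x^*$. Every feasible $x$ satisfies $x\preceq f(x)\preceq f(f(x))\preceq\dots\preceq x^*$. Hence $x^*$ is the unique optimum, and it remains so for any strictly increasing objective.

**Definition 3.2 (Protocols and tasks).** *Node $i$ knows $n,\alpha,\varepsilon$ and the whole function $f_i$. The nodes share random coins and have unlimited computing power. At each step one node broadcasts one bit to all the others. The previous bits and the coins determine who speaks next and when the protocol ends. The cost is the largest possible number of bits. For every $f\in\mathscr F(n,\alpha)$, the protocol must perform a given one of the following tasks with probability at least $2/3$:*

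1. *every node outputs $\hat x_i$, and $\|\hat x-x^*\|\le\varepsilon$;*
2. *every node outputs $\hat x_i$, and $\frac1n\sum_i|\hat x_i-x_i^*|\le\varepsilon$;*
3. *node 1 outputs $\hat x_1$ with $|\hat x_1-x_1^*|\le\varepsilon$;*
4. *node 1 outputs the optimal value of (3.1) within $\varepsilon$.*

*For the given task, $M(n,\alpha,\varepsilon)$ is the least cost of such a protocol.*

A feasible point whose objective value is within $\varepsilon$ of the optimum solves task 2. Broadcast can simulate scheduled messages on any topology, so a lower bound in this model also holds for multi-hop networks.

**Theorem 3.3.** *There are constants $c,C$ with the following property. Let $3/4\le\alpha<1$, $0<\varepsilon\le2^{-10}$ and*

$$n\ \ge\ C\,T^2(\ln T)^3\,\ln\!\big(T\ln(1/\varepsilon)\big).\tag{3.2}$$

*Then, for each of the four tasks,*

$$c\,nT\ln(1/\varepsilon)\ \le\ M(n,\alpha,\varepsilon)\ \le\ n\,\lceil2T\ln(1/\varepsilon)\rceil.$$

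*The lower bound holds already for infinitely differentiable constraints. It holds even if the nodes are split into two known groups, and communication within a group is free.*

PROOF. The upper bound is Proposition 3.4. The lower bound follows from Theorem 3.6 and Proposition 3.9, as shown in Appendix A.3. □

### 3.1 A One-Bit Algorithm

The upper bound is a simple variant of up/down power control [21] and of quantization with a shrinking range [9, 22]. Let $E_k=((1+\alpha)/2)^k$ and $x_i(0)=1/2$. In round $k$, node $i$ sends $s_i(k)=+1$ if $f_i(x(k))\ge x_i(k)$, and $s_i(k)=-1$ otherwise. The update is

$$x_i(k+1)=\Big[x_i(k)+\tfrac{1-\alpha}2E_k\,s_i(k)\Big]^{\mathscr D}.\tag{3.3}$$

Node $i$ needs to hear only the nodes whose variables enter $f_i$.

**Proposition 3.4.** *Let $f:\mathscr D\to\mathscr D$ be any max-norm contraction with modulus $\alpha$. Then (3.3) satisfies $\|x(k)-x^*\|\le E_k\le e^{-k/(2T)}$.*

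PROOF. The bound holds for $k=0$. If it holds for $k$, then $|f_i(x(k))-x_i^*|\le\alpha E_k$. Put $\eta=(1-\alpha)E_k/2$.

If $|x_i(k)-x_i^*|>\alpha E_k$, the step points toward $x_i^*$, and the new error is at most $\max\{E_k-\eta,\eta\}=E_{k+1}$. Otherwise the new error is at most $\alpha E_k+\eta=E_{k+1}$. Truncation does not increase it. □

With broadcast, every node knows all of $x(k)$. Thus $\lceil2T\ln(1/\varepsilon)\rceil$ rounds solve all four tasks.

### 3.2 Certificates as Fixed Points

We now describe the discrete problems that can be hidden in an F-Lipschitz problem. A *partial assignment* $\sigma$ gives a value $\sigma(t)\in\{0,1\}$ to each variable $t$ in a set $\operatorname{supp}\sigma\subseteq[N]$.

**Definition 3.5 (Unambiguous family).** *A family $\mathcal S$ of partial assignments is unambiguous if any two distinct members give opposite values to some variable. Its width is the largest size of a support. Each member $\sigma$ carries a label $\beta(\sigma)\in\{0,1\}$.*

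A string in $\{0,1\}^N$ agrees with at most one member of $\mathcal S$. The family defines two problems.

* **Query problem $\Pi_K$.** The input is $z^1,\dots,z^K\in\{0,1\}^N$. It is *admissible* if each $z^k$ agrees with some $\sigma_k\in\mathcal S$. The answer is then $\beta(\sigma_1)\oplus\dots\oplus\beta(\sigma_K)$. On other inputs every output is accepted.
* **Two-party problem $\Pi_{K,b}$.** Alice holds $u_{k,t}\in\{0,1\}^b$ and Bob holds $v_{k,t}\in\{0,1\}^b$, for $k\in[K]$ and $t\in[N]$. They must solve $\Pi_K$ on the bits $z^k_t=\langle u_{k,t},v_{k,t}\rangle$.

The point of the next theorem is that the number of nodes does not depend on $K$.

**Theorem 3.6 (Embedding).** *Let $3/4\le\alpha<1$, and put*

$$\rho=2\alpha^2-1,\qquad w=\lceil T\ln(2T)\rceil.$$

*Let $\mathcal S$ be an unambiguous family on $N$ variables of width at most $N/w$. Let $K,b\ge1$, $n\ge16Nb$ and $\delta>0$. The $n$ nodes can be divided between Alice and Bob, with a set $\mathcal R$ of at least $n/2$ of Alice's nodes containing node 1, so that the following holds.*

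*Alice can construct the constraints of her nodes from $u$ alone, and Bob those of his nodes from $v$ alone. The resulting map $f$ is infinitely differentiable and belongs to $\mathscr F(n,\alpha)$. If $(u,v)$ is admissible with answer $\beta$, then $\|x^*-X\|\le\delta$ for a vector $X$ with*

$$X_i=\frac12+\frac{(-1)^\beta\rho^K}4\quad(i\in\mathcal R),\qquad\sum_{i\notin\mathcal R}\Big(X_i-\frac12\Big)=0.\tag{3.4}$$

PROOF. See Appendix A.1. □

Accuracy $\varepsilon$ thus reveals the answer for $K$ of order $T\ln(1/\varepsilon)$.

### 3.3 A Family of Small Width That Is Hard to Search

To use Theorem 3.6 without loss, we need a family of width at most $N/w$ for which a constant fraction of all variables must be read.

**Lemma 3.7.** *For every integer $m\ge2$ there is a labeled unambiguous family on $N$ variables, with $m^2\le N=O(m^2\ln m)$ and width at most $2N/m$, such that the following holds for all $K$. Every randomized decision tree that solves $\Pi_K$ with error at most $2/5$ has depth at least $KN/6400$.*

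PROOF. See Appendix A.2. □

We transfer this bound to communication by the following known result. It is [18, Theorem 1.2] for the inner product on $b$ bits, whose discrepancy is at most $2^{-b/2}$ [23].

**Theorem 3.8 ([18]).** *There is a constant $C_0$ such that the following holds. Let $\Pi$ be a search problem on $L$ bits, let $b\ge C_0\log_2L$, and let $\theta>0$. Let $Q$ be the randomized query complexity of $\Pi$ at error $\theta+2^{-b/16}$. Replace each input bit by the inner product of a $b$-bit string of Alice and a $b$-bit string of Bob. Then the public-coin communication complexity at error $\theta$ is $\Omega((Q-O(1))\,b)$.*

**Proposition 3.9.** *There are constants $m_0,c_1,C_1$ such that, for the family of Lemma 3.7 with $m\ge m_0$ and for $b\ge C_1\ln(KN)$, every public-coin protocol for $\Pi_{K,b}$ with error at most $3/8$ sends at least $c_1KNb+1$ bits.*

PROOF. Take $C_1$ so large that $b\ge96$ and $b\ge C_0\log_2(KN)$. Then $3/8+2^{-b/16}<2/5$. Apply Theorem 3.8 with $L=KN$, and use Lemma 3.7. Since $N\ge m_0^2$, a large $m_0$ absorbs the additive constants. □

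### 3.4 Network Size, Neighborhoods and Silence

Two examples show why Theorem 3.3 needs more than a slowly converging instance.

**Example 3.10.** *On a ring, let $f_i(x)=r_i+\alpha x_{i-1}$ with $r_i\in[0,1-\alpha]$. On a long ring, the data more than $k$ hops away can move $x_1^*$ by an amount of order $\alpha^k$. So order $T\ln(1/\varepsilon)$ rounds of communication between neighbors are needed. Yet it suffices to broadcast each $r_i$ with accuracy $(1-\alpha)\varepsilon$, which takes $O(n\ln(1/\varepsilon))$ bits.*

**Example 3.11.** *The algorithm of [4, 5] reaches accuracy $\varepsilon$ after $O(n\ln(T/\varepsilon))$ evaluations. It uses only the signs of the residuals and a stopping test, so it can be run with $O(n^2\ln(T/\varepsilon))$ bits. The conclusion of Theorem 3.3 therefore fails for fixed $n$ and $\varepsilon$ as $\alpha\to1$.*

A polynomial overhead per node nevertheless remains when (3.2) fails.

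**Corollary 3.12.** *Let $n$ exceed a sufficiently large constant, let $3/4\le\alpha<1$, and let $e^{-n}\le\varepsilon\le2^{-10}$. For each task,*

$$M(n,\alpha,\varepsilon)=\Omega\Big(n\ln(1/\varepsilon)\,\min\Big\{T,\frac{\sqrt n}{\ln^2n}\Big\}\Big).$$

PROOF. We may assume $C\ge1$. Let $T'=\min\{T,\sqrt n/(\sqrt{2C}\ln^2n)\}$ and $\alpha'=1-1/T'$. For large $n$ we have $T'\ge4$. Also $\ln T'\le\ln n$ and $\ln(T'\ln(1/\varepsilon))\le2\ln n$, so (3.2) holds for $T'$. Finally, $\mathscr F(n,\alpha')\subseteq\mathscr F(n,\alpha)$. □

The hard problems do not need neighborhoods that grow with the network.

**Corollary 3.13.** *Let $\alpha$ and $\varepsilon$ be as in Theorem 3.3, and let $d$ be the right-hand side of (3.2), rounded up. For every $n\ge d$, task 1 requires $\Omega(nT\ln(1/\varepsilon))$ bits even if each constraint depends on a known set of at most $d$ variables.*

PROOF. See Appendix A.4. □

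**Remark 3.14.** *Definition 3.2 charges every scheduled bit. Suppose instead that nodes may stay silent for free, and that the protocol lasts at most $S$ time slots. Each of the two groups can announce the next slot in which one of its nodes would speak if the other group stayed silent. The earlier event is then carried out, with the senders identified. This costs $O(\ln(nS))$ bits per transmitted bit, plus one final exchange. Event triggering therefore lowers the bound of Theorem 3.3 by at most a factor $O(\ln(nS))$.*

## 4. EXAMPLES OF APPLICATIONS

We return to the problems of Section 2. In both cases $n,\alpha,\varepsilon$ are as in Theorem 3.3, and the model is that of Definition 3.2.

### 4.1 Radio Power Allocation

Substitute $x=-\ln p$ and $f(x)=-\ln I(e^{-x})$, componentwise. Monotonicity of $I$ together with (2.2) is equivalent to $f$ being monotone and $\alpha$-Lipschitz in the max norm. Values of $I_i$ in $[1/e,1]$ correspond to values of $f_i$ in $[0,1]$, and the optimum of (2.1) is $e^{-x^*}$.

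The maps of Appendix A.1 have these properties on all of $\mathbb R^n$, so they define interference functions of this kind. Hence finding the optimal powers within a factor $e^{\pm\varepsilon}$ takes $\Theta(nT\ln(1/\varepsilon))$ bits in the worst case. Up/down commands with the step sizes of (3.3) are optimal up to a constant.

This statement concerns general interference functions and counts all the information exchanged. It does not cover free analog measurements of the interference.

### 4.2 Distributed Planning against an Adversary

Before smoothing, the map (A.4) below has the form (2.3). At state $i$, the maximizer either stops with payoff $0$ or chooses a history $\Gamma$. The minimizer then either stops with payoff $X_i(\Gamma)$, or moves to a state $j$ with payoff $X_i(\Gamma)-\alpha X_j(\Gamma)$.

The lower bound applies to this map directly, and Proposition 3.4 does not use differentiability. Consider therefore the games whose operator (2.3) maps $\mathscr D$ into itself, with no limit on the number of moves. Approximating the value of one state takes $\Theta(nT\ln(1/\varepsilon))$ bits in the worst case, so one-bit value iteration is optimal up to a constant.

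## 5. CONCLUSIONS AND FUTURE WORK

We have determined, up to a constant factor, the worst-case communication needed for monotone F-Lipschitz problems in large networks. It equals one bit per node for each round of the fixed-point iteration, although the solution is shorter by a factor $1/(1-\alpha)$. Momentum, Newton steps, multipliers and compression all yield protocols in the sense of Definition 3.2. To beat the bound in this regime, they must use structure beyond monotonicity and contraction.

Three questions remain. First, for $T$ above $\sqrt n$ the answer lies between Corollary 3.12 and the smaller of the bounds in Proposition 3.4 and Example 3.11. At constant accuracy and polynomially large $T$, this leaves the exponent of $n$ between $3/2$ and $2$. Second, our neighborhoods have size about $T^2$, and we do not know whether the bound holds for constant degree. Third, our constraints combine maxima with minima, so the proof gives no bound for affine or convex subclasses, nor for the subclasses defined by the other qualifying properties of [1].

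## APPENDIX

### A.1 Proof of Theorem 3.6

Put $\tau=(1-\alpha)/(1+\alpha)\le1/7$. We have $1/8\le\rho<1$ and $1-\rho\ge1/T$, so $\rho^w\le e^{-w/T}\le(1-\alpha)/2$. Direct calculation gives

$$\sum_{j\ge1}\rho^{jw}\le\tau,\qquad(1+\rho)(1+\tau)=2\alpha(1-\tau),\qquad\rho\le\alpha(1-\tau).\tag{A.1}$$

**Step 1: Histories.** A *record* consists of a member $\sigma\in\mathcal S$ and, for each $t\in\operatorname{supp}\sigma$, strings $\xi_t,\zeta_t\in\{0,1\}^b$ with $\langle\xi_t,\zeta_t\rangle=\sigma(t)$.

Two distinct records have a common variable $t$ at which their pairs $(\xi_t,\zeta_t)$ differ. This is clear if they have the same $\sigma$. Otherwise, unambiguity gives a common variable at which even the inner products differ.

A *history* $\Gamma$ is a sequence of $K$ records, with members $\sigma_1,\dots,\sigma_K$ and strings $\xi_{k,t},\zeta_{k,t}$. Its label is $\beta(\Gamma)=\bigoplus_k\beta(\sigma_k)$. It is *consistent with Alice* if $\xi_{k,t}=u_{k,t}$ for all $k$ and all $t\in\operatorname{supp}\sigma_k$. Consistency with Bob is defined in the same way, using $\zeta$ and $v$.

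If $(u,v)$ is admissible, there is a history $\Gamma^*$ consistent with both players, and $\beta(\Gamma^*)$ is the answer.

**Step 2: Placement.** There are $2N$ *cells*. We place the records of $\Gamma$ in the order $k=1,\dots,K$. At stage $k$, a cell is *blocked* if it was used in one of the preceding $w-1$ stages. By the bound on the width, at most $N$ cells are blocked. For $t\in[N]$, let $\pi_k(t)$ be the $t$-th unblocked cell. Stage $k$ *uses* the cells $\pi_k(t)$ with $t\in\operatorname{supp}\sigma_k$.

Two properties follow. The injection $\pi_k$ depends only on the first $k-1$ records. Successive uses of one cell are at least $w$ stages apart.

Let $\mathcal E=[2N]\times[b]$. For $t\in\operatorname{supp}\sigma_k$ and $l\in[b]$, put

$$Y_k(\pi_k(t),l)=(-1)^{\xi_{k,t}(l)},\qquad Z_k(\pi_k(t),l)=(-1)^{\zeta_{k,t}(l)},$$

and let all other entries of $Y_k,Z_k\in\mathbb R^{\mathcal E}$ be zero. Define

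$$Y(\Gamma)=\sum_{k=1}^K\rho^{k-1}Y_k,\qquad Z(\Gamma)=\sum_{k=1}^K\rho^{k-1}Z_k,\qquad R(\Gamma)=(-1)^{\beta(\Gamma)}\rho^K.$$

By the spacing of uses and (A.1), all entries have absolute value at most $1+\tau<2$.

**Step 3: The contraction inequality.** We claim that if $\Gamma$ and $\Gamma'$ are both consistent with Alice, then

$$\max\big\{\|Y(\Gamma)-Y(\Gamma')\|,\ |R(\Gamma)-R(\Gamma')|\big\}\le\alpha\,\|Z(\Gamma)-Z(\Gamma')\|.\tag{A.2}$$

Suppose that the histories first differ at stage $k$. The contributions of the earlier stages cancel, and both histories have the same injection $\pi_k$. For $e\in\mathcal E$, consider the tail

$$D(e)=\sum_{j\ge k}\rho^{j-k}Y_j(e).$$

The spacing of uses gives two estimates:

* if the cell of $e$ is used at stage $k$, then $|D(e)-Y_k(e)|\le\tau$;
* if it is not, then $|D(e)|\le\rho(1+\tau)$.

The same estimates hold for the tail $D'$ of $\Gamma'$, and for the tails of $Z$.

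If both histories use the cell of $e$ at stage $k$, they use it for the same variable $t$. Both store $u_{k,t}$ there, so $|D(e)-D'(e)|\le2\tau$. In every other case, one tail is at most $\rho(1+\tau)$ in absolute value and the other is at most $1+\tau$. Since $2\tau\le(1+\rho)(1+\tau)$, we obtain from (A.1)

$$\|Y(\Gamma)-Y(\Gamma')\|\le(1+\rho)(1+\tau)\rho^{k-1}=2\alpha(1-\tau)\rho^{k-1}.$$

Also by (A.1),

$$|R(\Gamma)-R(\Gamma')|\le2\rho^K\le2\alpha(1-\tau)\rho^{k-1}.$$

By Step 1, the two records of stage $k$ differ at a common variable $t$. Their strings $\xi$ both equal $u_{k,t}$, so their strings $\zeta$ differ in some position $l$. At $e=(\pi_k(t),l)$, one of $Z_k(e),Z_k'(e)$ is $+1$ and the other is $-1$. Hence

$$\|Z(\Gamma)-Z(\Gamma')\|\ge2(1-\tau)\rho^{k-1},$$

which proves (A.2). By symmetry, two histories consistent with Bob satisfy

$$\|Z(\Gamma)-Z(\Gamma')\|\le\alpha\,\|Y(\Gamma)-Y(\Gamma')\|.\tag{A.3}$$

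**Step 4: The constraints.** For each $e\in\mathcal E$, give each player two *working nodes*. This takes $8Nb\le n/2$ nodes. The remaining nodes, which we choose to include node 1, form $\mathcal R$ and go to Alice. Define $X(\Gamma)\in\mathscr D$ to have the values

* $\frac12\pm\frac14Y(\Gamma)(e)$ at Alice's two nodes for $e$;
* $\frac12\pm\frac14Z(\Gamma)(e)$ at Bob's two nodes for $e$;
* $\frac12+\frac14R(\Gamma)$ at every node of $\mathcal R$.

For a node $i$, let $\mathcal H_i$ be the set of histories consistent with its owner. Let $\mathcal W_i$ be the set of working nodes of the other player. For $x\in\mathbb R^n$, put

$$g_i(x)=\max\Big\{0,\ \max_{\Gamma\in\mathcal H_i}\Big[X_i(\Gamma)-\alpha\max_{j\in\mathcal W_i}\big(X_j(\Gamma)-x_j\big)_+\Big]\Big\},\tag{A.4}$$

with $g_i=0$ if $\mathcal H_i$ is empty. This function is determined by the owner's input. It is nondecreasing and $\alpha$-Lipschitz, and it takes values in $[0,1]$.

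Let $(u,v)$ be admissible, and put $X=X(\Gamma^*)$. We show that $g(X)=X$. The term $\Gamma=\Gamma^*$ in (A.4) gives $g_i(X)\ge X_i$. Now let $i$ belong to Alice, and let $\Gamma\in\mathcal H_i$. Bob's nodes carry every entry of $Z$ with both signs, so

$$\max_{j\in\mathcal W_i}\big(X_j(\Gamma)-X_j\big)_+=\tfrac14\|Z(\Gamma)-Z(\Gamma^*)\|.$$

By (A.2), $X_i(\Gamma)-X_i$ is at most $\alpha$ times this number. Thus no term in (A.4) exceeds $X_i$. For Bob's nodes the same argument uses (A.3).

The vector $X$ satisfies (3.4), because the values of each pair of working nodes sum to one.

**Step 5: Smoothing.** Let $f_i$ be the convolution of $g_i$ with a fixed smooth probability density supported in the ball of radius $(1-\alpha)\delta$. Then $f_i$ is infinitely differentiable, nondecreasing and $\alpha$-Lipschitz, with values in $[0,1]$. Its partial derivatives are therefore nonnegative with sum at most $\alpha$, so $f$ restricted to $\mathscr D$ belongs to $\mathscr F(n,\alpha)$. Since $\|f(X)-g(X)\|\le(1-\alpha)\delta$,

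$$\|x^*-X\|\le\alpha\|x^*-X\|+(1-\alpha)\delta.$$

Hence $\|x^*-X\|\le\delta$. □

### A.2 Proof of Lemma 3.7

**Step 1: A code.** Let $h\ge2$ be the smallest power of two with $h\ge12m\log_2h$. Then $12m\le h=O(m\ln m)$. Put $\ell=m\log_2h+1\le h/6$.

There is a matrix $H\in\mathbb F_2^{\ell\times h}$ such that the sum of any nonempty set of rows has more than $h/4$ ones. Indeed, for a uniformly random matrix, Hoeffding's inequality and a union bound show that this fails with probability at most $2^\ell e^{-h/8}<1$.

In particular, $H$ has full row rank. Moreover:

(∗) If $y$ is uniform among the solutions of $Hy=a$, for any fixed $a$, then any set of at most $h/4$ coordinates of $y$ is uniformly distributed.

To see this, suppose that the projection of $\ker H$ onto these coordinates is not onto. Then a nonzero vector supported on them is orthogonal to $\ker H$. That vector lies in the row space of $H$, which contradicts the choice of $H$.

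We read $Hy$ as a list $(a_1,\dots,a_m,\beta)$ of $m$ pointers $a_j\in[h]$ and one bit $\beta$.

**Step 2: The family.** There are $m$ columns, each with $h$ *flag* bits and $h$ *payload* bits. Thus $N=2mh$. For $i\in[m]$ and $y\in\{0,1\}^h$ with $Hy=(a_1,\dots,a_m,\beta)$, let $\sigma_{i,y}$ have label $\beta$ and prescribe the following:

* all flags of column $i$ are $0$;
* the payload of column $i$ is $y$;
* for each $j\ne i$, flag $a_j$ of column $j$ is $1$.

The width is $2h+m-1\le3h\le2N/m$. Two distinct members with the same $i$ disagree on a payload bit. If $i\ne i'$, then $\sigma_{i,y}$ sets a flag of column $i'$ to $1$, and $\sigma_{i',y'}$ sets it to $0$. So the family is unambiguous.

**Step 3: One instance.** Draw $a_1,\dots,a_m\in[h]$, $i\in[m]$ and $\beta\in\{0,1\}$ independently and uniformly. Build $z$ as follows. In each column $j\ne i$, only flag $a_j$ is $1$, and the payload is uniform. In column $i$, all flags are $0$, and the payload $y$ is uniform subject to $Hy=(a_1,\dots,a_m,\beta)$. The payloads are drawn independently. Then $z$ agrees with $\sigma_{i,y}$, whose label is $\beta$.

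We claim that a deterministic tree of depth at most $q$ satisfies

$$\Pr[\text{its output on }z\text{ is }\beta]\le\frac12+\frac{8q}{mh}.\tag{A.5}$$

We may assume that the tree never repeats a query. Let $z^0$ be the input in which every column $j$, including column $i$, has only flag $a_j$ set and has an independent uniform payload. Then $z^0$ is independent of $(i,\beta)$.

Given $(a_1,\dots,a_m,i,\beta)$, call a leaf *revealing* if its path reads flag $a_i$ of column $i$, or reads more than $h/4$ payload bits of column $i$. By (∗), each non-revealing leaf is reached with the same conditional probability on $z$ as on $z^0$. The total probability of the revealing leaves is therefore also the same. On $z^0$ the output equals $\beta$ with probability $1/2$. So the left side of (A.5) is at most

$$\frac12+\Pr[z^0\text{ reaches a revealing leaf}].$$

Run the tree on $z^0$. At most $4q/h$ columns have more than $h/4$ payload bits read. At most $2q/h$ columns have more than $h/2$ flags read. Each of the first $h/2$ flag queries to a column finds its $1$ with conditional probability at most $2/h$. Hence these early queries find at most $2q/h$ ones in expectation.

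Altogether, the expected number of columns that would make the leaf revealing is at most $8q/h$. Since $i$ is uniform and independent of $z^0$, this proves (A.5).

**Step 4: $K$ instances.** Consider a randomized tree of depth $Q$ that solves $\Pi_K$ with error at most $2/5$. Run it on $K$ independent inputs from Step 3. For some $k$, the expected number of queries to $z^k$ is at most $Q/K$.

Treat the other $K-1$ inputs as internal randomness. Their labels are then known, so the output yields a guess for the label of $z^k$. Stop with an arbitrary guess if more than $q=20Q/K$ queries to $z^k$ would be needed. By Markov's inequality, the guess is correct with probability at least $3/5-1/20=11/20$.

Fixing the randomness gives a deterministic tree with at least this success probability. By (A.5), $q\ge mh/160$. Therefore $Q\ge Kmh/3200=KN/6400$. □

### A.3 Proof of the Lower Bound in Theorem 3.3

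Let $\rho$ and $w$ be as in Theorem 3.6, and let $K$ be the largest integer with $\rho^K\ge32\varepsilon$. Since $\rho\ge1/8$ and $\varepsilon\le2^{-10}$, we have $K\ge1$. Moreover,

$$\frac1T\le\ln\frac1\rho\le\frac{1-\rho}\rho\le\frac{32}T,\qquad\ln\frac1{32\varepsilon}\ge\frac12\ln\frac1\varepsilon.$$

It follows that

$$\frac{T\ln(1/\varepsilon)}{128}\le K\le T\ln(1/\varepsilon).$$

Take the family of Lemma 3.7 with $m=\max\{2w,\lceil m_0\rceil\}$. Its width is at most $N/w$, and $N=O(T^2(\ln T)^3)$. Hence $\ln(KN)=O(\ln(T\ln(1/\varepsilon)))$.

Put $b=\lfloor n/(16N)\rfloor$. If the constant $C$ in (3.2) is large enough, then $b\ge C_1\ln(KN)$ and $Nb\ge n/32$. By Proposition 3.9, solving $\Pi_{K,b}$ with error at most $3/8$ takes at least

$$c_1KNb+1\ \ge\ c_2\,nT\ln(1/\varepsilon)+1\tag{A.6}$$

bits.

Now take a protocol of cost $M$ for one of the four tasks. Alice and Bob construct $f$ by Theorem 3.6 with $\delta=\varepsilon$, and each simulates her or his own nodes. Only bits passing between the two groups need to be sent. Suppose that the input is admissible with answer $\beta$, and that the protocol succeeds. Alice recovers $\beta$ as follows, using $\rho^K/4\ge8\varepsilon$.

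* In tasks 1 and 3, $\hat x_1$ is within $2\varepsilon$ of $\frac12+(-1)^\beta\rho^K/4$.
* In task 2, the mean of $\hat x_i$ over $\mathcal R$ is within $3\varepsilon$ of the same number, because $|\mathcal R|\ge n/2$.
* In task 4, by (3.4), the output is within $2\varepsilon$ of $\frac12+(-1)^\beta\frac{|\mathcal R|}n\rho^K/4$. The second term has absolute value at least $4\varepsilon$.

In each case, comparison with $1/2$ determines $\beta$, and Alice sends it to Bob. This solves $\Pi_{K,b}$ with $M+1$ bits and error at most $1/3$. By (A.6), $M\ge c_2\,nT\ln(1/\varepsilon)$. □

### A.4 Proof of Corollary 3.13

Carry out the construction of Appendix A.3 for $d$ nodes. By (A.6) and Yao's minimax principle [23], there is a distribution $\mu$ on pairs $(u,v)$ with the following property. Every deterministic protocol for $\Pi_{K,b}$ with error at most $3/8$ under $\mu$ has cost at least $c_2\,dT\ln(1/\varepsilon)+1$.

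Form $r=\lfloor n/d\rfloor$ disjoint clusters of $d$ nodes, and give any remaining nodes constant constraints. In each cluster, build the constraints from an independent sample of $\mu$. Every constraint then depends only on the variables of its own cluster.

Consider a protocol of cost $M$ for task 1. The nodes of some cluster transmit at most $M/r$ bits in expectation. Alice and Bob place their input in that cluster and draw the inputs of all other clusters from public coins. Both can then simulate the other clusters without communicating, so they exchange only the bits sent by the chosen cluster.

They give up if more than $24M/r$ such bits would be needed. By Markov's inequality, the error is at most $1/3+1/24=3/8$. Fixing the coins and adding the answer bit, we obtain

$$\frac{24M}r\ge c_2\,dT\ln(1/\varepsilon).$$

Since $rd\ge n/2$, this gives $M=\Omega(nT\ln(1/\varepsilon))$. □
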